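# The oracle complexity of polyhedral feasibility when all violated cuts are returned

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many oracle calls can be saved by multiple cuts. The problem is to find a point in a polyhedron that lies in the unit cube of $\mathbb{R}^n$ and contains a ball of radius $\varepsilon$. The oracle returns a central cut for every violated inequality, at most $\bar p$ of them per call. Let $L=\log(n/\varepsilon)$.

If the oracle may be called anywhere, a randomized method succeeds with probability at least $1/2$ in $O(L\log(n\bar p)\log(n\bar pL))$ calls. With one cut per call, about $nL$ calls are needed. If the queries must stay in the cube enlarged by $\rho\ge1$ on every side, the leading factor $L$ becomes $L+\nu^{1/3}L^{2/3}$, where $\nu=n/\rho^2$. With deep cuts it becomes $1+\min\{\nu,\nu^{1/3}L^{2/3}\}$.

For large $n$, $\varepsilon\le n^{-2}$ and $\bar p\ge n$, these bounds are optimal among randomized methods up to powers of $\log(n\bar pL)$, and deterministic methods need at least $\lfloor n/2\rfloor$ calls. Only oracle calls are counted. The method is built on the optimal restoration problem of Goffin and Vial.

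**Keywords** Cutting plane method, Multiple cuts, Oracle complexity, Dikin ellipsoid, Randomized algorithm.

## 1 Introduction

Oracles that return several cuts at a time are common in decomposition, and the analytic center cutting plane method (ACCPM) makes good use of them [2, 9]. The complexity estimates do not reflect this. Ye [18] and Goffin and Vial [10] bound the number of cuts by $O^*(\bar p^2n^2/\varepsilon^2)$, which gets worse as the number $\bar p$ of cuts per call grows. The estimate of Péton and Vial [15] for the homogeneous method also deteriorates with $\bar p$. The best bound we know on the number of calls with multiple central cuts is $O(nL)$, where $L=\log(n/\varepsilon)$. It is obtained by discarding all cuts but one and applying a single-cut method [14, 16].

Goffin and Vial identify the obstacle: nothing prevents the oracle from repeating one cut $p$ times. They expect distinct cuts to speed up convergence, but see no effect on the worst case [10, Remark 5.2]. To study the question, one must require that the oracle does not withhold cuts. We make the simplest such assumption. The set is a polyhedron, and the oracle returns a cut for each violated inequality. As in [10], the cuts are central, so the right-hand sides are never disclosed.

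We determine the randomized complexity of this problem up to logarithmic factors. Suppose that the polyhedron lies in $[0,1]^n$ and that the oracle accepts queries in $[-\rho,1+\rho]^n$, with $1\le\rho\le\infty$. Put $\nu=n/\rho^2$. Apart from powers of $\log(n\bar pL)$,

$$L+\nu^{1/3}L^{2/3} \tag{1}$$

calls suffice (Theorem 5.4). They are also necessary when $n$ is large, $\varepsilon\le n^{-2}$ and $\bar p\ge n$ (Theorems 7.1 and 7.2).

The assumptions of [10] do not restrict the queries, which corresponds to $\nu=0$. Multiple cuts then remove the whole factor $n$ from the bound $nL$, at the price of two logarithms. For $\rho=1$, the count is $L+n^{1/3}L^{2/3}$. Randomization is essential: every deterministic method, ACCPM included, needs $\lfloor n/2\rfloor$ calls on some instance (Theorem 7.3).

We also treat multiple deep cuts, whose study is proposed at the end of [10]. For the same kind of oracle, (1) is replaced by $1+\min\{\nu,\nu^{1/3}L^{2/3}\}$. Thus knowing the depth saves only an additive term of order $L$. Finally, suppose that there are $O(n)$ inequalities, that $\rho\ge\sqrt n$, and that the oracle returns $p\le n$ violated ones at random. Then about $nL/p$ calls are necessary and sufficient, so the speed-up is linear in $p$.

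The closest earlier result is due to Clarkson [8]. If all violated inequalities are added with their true right-hand sides, constraint generation ends in $n+1$ rounds. The streaming algorithms of [1] build on his work and also take a number of rounds proportional to $n$. Path-following methods that see all the data take about $\sqrt nL$ iterations [11], though an iteration is a different unit of cost. Bei, Chen and Zhang [3] study a much weaker oracle, which only names one violated inequality.

Several ingredients are borrowed.

- Maximizing the product of the new slacks in a trust region is the idea of [10].
- Querying between a stabilized point and a point of the outer approximation is the smoothing, or in-out, technique of [4, 17].
- Successive projections are counted as in the level method [12].
- The exponent $2/3$ is that of acceleration with a ball oracle [6, 7], whose bounds carry the logarithm of the accuracy outside the exponent.
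- Gaussian exploration leads to a factor $n^{1/3}$ in parallel nonsmooth optimization at low accuracy [5].
- Our lower bounds adapt Nemirovski's chain of random directions [13] and the resisting oracle of [14].

The main new step is a procedure that estimates all nearby slacks to constant relative accuracy, down to the current level of infeasibility. It uses a polylogarithmic number of calls, even when the slacks have exponentially different sizes.

## 2 The problem and its oracle

### 2.1 Assumptions

Let $n\ge2$. We look for a point of

$$C=\{y\in[0,1]^n : a_i^Ty\le b_i,\ i=1,\dots,m\}.$$

The normals $a_i$ have unit length and, without loss of generality, are distinct. The slacks are $s_i(y)=b_i-a_i^Ty$. The inequalities are unknown to the method.

**Assumption 2.1** *The set $C$ contains a ball of radius $\varepsilon>0$. Its center is denoted by $y^*$, so that $s_i(y^*)\ge\varepsilon$ for all $i$.*

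**Assumption 2.2** *The oracle may be called at any point $q$ of the box $\mathcal B=[-\rho,1+\rho]^n$, where $1\le\rho\le\infty$. It returns the normals $a_i$ of all inequalities with $s_i(q)<0$. At every point of $\mathcal B$ there are at most $\bar p$ of them, with $\bar p\ge1$.*

Each returned normal gives a *central* cut $a_i^Ty\le a_i^Tq$, valid on $C$. If the oracle also returns $b_i$, we call the cuts *deep*.

The method knows $n,\varepsilon,\rho$ and $\bar p$. Its cost is the number of calls. The auxiliary problems below are explicit convex programs, and we assume that they are solved exactly.

### 2.2 Notation

The vector of ones is $e$, the Euclidean norm is $\|\cdot\|$, and $\|v\|_G=(v^TGv)^{1/2}$ for a positive semidefinite matrix $G$. The letter $\xi$ denotes a standard Gaussian vector in $\mathbb{R}^n$. We put

$$L=\log\frac n\varepsilon,\qquad \nu=\frac n{\rho^2},\qquad P=50\bar p,\qquad r=\min\Big\{\sqrt n,\ \frac{\rho}{\sqrt{2\log(800n)}}\Big\}.$$

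Since $\varepsilon\le1/2$, we have $L>1$. Also

$$\frac n{r^2}=\max\{1,\ 2\nu\log(800n)\}. \tag{2}$$

## 3 Some preliminary properties

### 3.1 The restoration problem

Let $\mathcal E$ be a compact convex set, and let $\gamma_1,\dots,\gamma_p$ be affine functions that are all positive at some point of $\mathcal E$. A *restoration point* is a solution of

$$\max\Big\{\sum_{i=1}^p\log\gamma_i(w) : w\in\mathcal E,\ \gamma_i(w)>0,\ i=1,\dots,p\Big\}. \tag{3}$$

A solution exists by compactness. If $p=0$, any point of $\mathcal E$ qualifies. When $\mathcal E$ is Dikin's ellipsoid and the $\gamma_i$ are the slacks of central cuts, (3) is problem (12) of [10].

**Lemma 3.1** *A restoration point $w^c$ satisfies*

$$\sum_{i=1}^p\frac{\gamma_i(w)}{\gamma_i(w^c)}\le p\qquad\text{for all } w\in\mathcal E.$$

**Proof** The derivative of the objective at $w^c$ in the direction $w-w^c$ is nonpositive. It equals $\sum_i\big(\gamma_i(w)/\gamma_i(w^c)-1\big)$. ■

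### 3.2 Projections

**Lemma 3.2** *Starting from $z=e/2$, project $z$ successively on closed convex sets that contain $y^*$. The squared lengths of the moves sum to at most $n/4$.*

**Proof** Each projection $z^+$ satisfies $\|z^+-y^*\|^2\le\|z-y^*\|^2-\|z^+-z\|^2$, and $\|e/2-y^*\|^2\le n/4$. ■

### 3.3 Gaussian queries

Let $y\in[0,1]^n$ and $H\succeq r^{-2}I$, and define

$$\tau_i=\sqrt{a_i^TH^{-1}a_i}.$$

For $q=y+H^{-1/2}\xi$, the numbers $a_i^T(q-y)$ are Gaussian with standard deviations $\tau_i$. Their covariance matrix is the counterpart of the variance–covariance matrix $V$ of [10].

**Lemma 3.3**

1. *At most $P$ indices satisfy $s_i(y)<2\tau_i$.*
2. *Let $0<\lambda\le1$ and $q=y+\lambda H^{-1/2}\xi$. If $|s_i(y)|\le2\lambda\tau_i$, then with probability at least $1/400$ we have $q\in\mathcal B$ and*
$$s_i(y)<a_i^T(q-y)\le s_i(y)+\lambda\tau_i/8.$$

**Proof** Every coordinate of $q-y$ has standard deviation at most $r$. Hence

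$$\Pr(q\notin\mathcal B)\le2n\exp\Big(-\frac{\rho^2}{2r^2}\Big)\le\frac1{400}. \tag{4}$$

Take $\lambda=1$. A standard normal variable exceeds $2$ with probability more than $0.0227$. If $s_i(y)<2\tau_i$, then $q$ lies in $\mathcal B$ and violates inequality $i$ with probability more than $0.0227-0.0025>1/50$. By Assumption 2.2 these probabilities sum to at most $\bar p$. This proves the first statement.

The double inequality in the second statement asks a standard normal variable to fall in an interval of length $1/8$ inside $[-2,17/8]$. The density there exceeds $0.04$, so the probability exceeds $1/200$. It remains to subtract (4). ■

## 4 A method for multiple central cuts

The method keeps four objects:

- an iterate $y$;
- a bound $\Delta$ on its infeasibility;
- a target $z$, towards which $y$ moves;
- a matrix $G$ of Dikin type, which summarizes the earlier cuts.

Fix a failure probability $0<\delta\le1/2$, and set

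$$\alpha=\min\Big\{\frac14,\Big(\frac L\nu\Big)^{1/3}\Big\},\qquad\theta=\frac r{4\sqrt n},\qquad\Lambda=\frac{256P^{3/2}}{\alpha\theta},$$

$$J=\lceil\log_2\Lambda\rceil,\qquad K=\lceil2L/\alpha\rceil,\qquad N=\lceil400\log(PK/\delta)\rceil.$$

If $\nu=0$, then $\alpha=1/4$.

**Initialization** Let $y=z=e/2$, $\Delta=n$ and $G=0$.

**Basic Step** Let $H=G+r^{-2}I$, define $\tau_i$ as in Section 3.3, and let

$$\mathcal E=\{w\in[0,1]^n:\|w-y\|_G\le1/8\}.$$

1. *Gaussian queries.* For each $j=0,\dots,J$, draw $N$ independent points $y+2^{-j}H^{-1/2}\xi$. Call the oracle at those that lie in $\mathcal B$.

2. *Queries along restoration directions.* Call the oracle at $y$, and let $W$ be the set of returned indices. While $W$ is not empty, do the following.
   - Compute a restoration point $\bar w\in\mathcal E$ for the functions $w\mapsto a_i^T(y-w)$, $i\in W$.
   - Call the oracle at $q_j=y+2(7/8)^j(\bar w-y)$ for $j=0,\dots,6J$.
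   - Delete from $W$ the indices that are not returned at $q_0$.

3. *Localization.* For each index $i$ returned in parts 1 and 2, let $u_i$ be the least value of $a_i^T(q-y)$ over the queries $q$ of these two parts that returned it. Let $\mathcal I$ be the set of these indices with $u_i\le2\tau_i$. Define
$$\gamma_i(w)=u_i-\varepsilon-a_i^T(w-y),\qquad\mathcal F=\{w\in\mathcal E:\gamma_i(w)\ge0,\ i\in\mathcal I\}.$$
Compute a restoration point $w^c\in\mathcal E$ for the $\gamma_i$, $i\in\mathcal I$. Replace $z$ by its projection on $\mathcal F$.

4. *Trial.* Let $x=(1-\theta)z+\theta w^c$, and call the oracle at $q=y+2\alpha(x-y)$. If a returned normal satisfies $a_i^T(q-y)>\tau_i$, replace $z$ by its projection on $\mathcal F\cap\{w:a_i^Tw\le a_i^Tq\}$ and repeat part 4. Such a repetition is a *null step*.

5. *Update.* With $h_i=|u_i|+\Delta+\gamma_i(x)$, set
$$y^+=y+\alpha(x-y),\qquad\Delta^+=\max\{\varepsilon,(1-\alpha/2)\Delta\},$$
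$$G^+=\frac14G+\frac{\theta^2}{512P^3}\sum_{i\in\mathcal I}\frac{a_ia_i^T}{h_i^2}. \tag{5}$$

The method returns $y$ after $K$ basic steps. It declares failure if an auxiliary problem has no solution, or if it exceeds the number of calls stated in Theorem 5.4.

The points $y,z,x$ stay in the unit cube, and the queries of part 2 lie in $[-1,2]^n$. All calls are therefore made in $\mathcal B$.

**Remark 4.1** The slacks may range over about $L$ binary orders of magnitude, while part 1 tries only $J+1=O(\log(n\bar p))$ scales. The matrix $G$ makes this possible. It shapes the perturbation so that each nearby inequality is probed within a factor $\Lambda$ of its own scale. The restoration point $w^c$ keeps the $h_i$ large enough for $y^*$ to remain in the next trust region.

## 5 Convergence analysis

Write $s_i=s_i(y)$ and

$$d_i=|s_i|+\Delta.$$

A superscript $+$ denotes the value of a quantity at the next basic step. We always have $\Delta\ge\varepsilon$. We call the state *proper* if

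$$s_i\ge\varepsilon-\Delta\quad\text{for all } i, \tag{6}$$

$$\tau_i\le\Lambda d_i\quad\text{for all } i, \tag{7}$$

$$y^*\in\mathcal E. \tag{8}$$

Conditions (6) and (7) concern all $m$ inequalities, including those that have never been returned.

The initial state is proper. Indeed, $s_i\ge\varepsilon-\sqrt n/2$, $\tau_i=r\le n\le d_i$, and $\mathcal E$ is the whole cube.

### 5.1 Estimating the slacks

Inequality $i$ is returned at $q$ exactly when $a_i^T(q-y)>s_i$. Thus

$$s_i<u_i\le2\tau_i\qquad\text{for } i\in\mathcal I, \tag{9}$$

and Lemma 3.3 gives $|\mathcal I|\le P$.

**Lemma 5.1** *Assume that the state is proper. The loop of part 2 is executed at most $1+\log_2\bar p$ times. Moreover, with conditional probability at least $1-\delta/K$,*

$$s_i\le\tau_i\quad\Longrightarrow\quad i\in\mathcal I\ \text{ and }\ u_i\le s_i+d_i/8 \tag{10}$$

*holds for all $i$.*

**Proof** For $i\in W$ we have $a_i^T(y-y^*)=s_i(y^*)-s_i>0$. By (8), the restoration point $\bar w$ exists. By Lemma 3.1, at least half of the indices in $W$ satisfy $a_i^T(y-y^*)\le2a_i^T(y-\bar w)$. For these indices

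$$s_i(q_0)=s_i+2a_i^T(y-\bar w)\ge s_i(y^*)>0,$$

so they are deleted. This proves the first claim. To prove (10) we distinguish two cases.

Suppose first that $s_i<-\tau_i$. Then $i$ initially belongs to $W$. Consider the execution of the loop that deletes it, and let $t_j=a_i^T(y-q_j)=(7/8)^jt_0$. Inequality $i$ is violated at $q_j$ if and only if $t_j<|s_i|$. In particular $t_0\ge|s_i|$. On the other hand,

$$\|\bar w-y\|_H\le\frac18+\frac{\sqrt n}r\le\frac1{2\theta},$$

which gives $t_0\le\tau_i/\theta$. Since $(7/8)^{6J}\le2^{-J}\le\theta$, we obtain $t_{6J}\le\tau_i<|s_i|$. The first $j$ with $t_j<|s_i|$ satisfies $t_j\ge\frac78|s_i|$. Therefore

$$u_i\le-\tfrac78|s_i|=s_i+\tfrac18|s_i|<0,$$

and the conclusion of (10) holds.

Suppose now that $|s_i|\le\tau_i$, and let $\mu=\min\{d_i,\tau_i\}$. By (7), $1/\Lambda\le\mu/\tau_i\le1$. Hence one of the scales $\lambda=2^{-j}$ of part 1 satisfies $\mu/2\le\lambda\tau_i\le\mu$. For this scale, $|s_i|\le\mu\le2\lambda\tau_i$.

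By Lemma 3.3, each of the $N$ draws at this scale has probability at least $1/400$ of returning $i$ with

$$a_i^T(q-y)\le s_i+\mu/8\le\min\{s_i+d_i/8,\ 2\tau_i\}.$$

All $N$ draws fail with probability at most $\exp(-N/400)\le\delta/(PK)$. At most $P$ indices fall under this case, and a union bound ends the proof. ■

### 5.2 Null steps

In a proper state, (9) gives

$$\gamma_i(y^*)=(u_i-s_i)+(s_i(y^*)-\varepsilon)>0,\qquad i\in\mathcal I.$$

Thus $y^*\in\mathcal F$, the point $w^c$ exists, and $x\in\mathcal F$. The cut used in a null step is valid on $C$. Consequently $z$ is always projected on a set that contains $y^*$.

**Lemma 5.2** *As long as the states are proper, the total number of null steps is at most $16n\alpha^2/r^2$.*

**Proof** Consider a null step that moves $z$ to $z'$. We have

$$x-q=\frac{1-2\alpha}{2\alpha}(q-y),\qquad\frac{1-2\alpha}{2\alpha}\ge\frac1{4\alpha}.$$

Hence $a_i^T(x-z')\ge a_i^T(x-q)>\tau_i/(4\alpha)$, and therefore $\|x-z'\|_H>1/(4\alpha)$.

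Both $x$ and $z'$ lie in $\mathcal E$, so $\|x-z'\|_G\le1/4$. Also $\|x-z\|\le\theta\sqrt n=r/4$. Using $\|v\|_H\le\|v\|_G+\|v\|/r$, we get

$$\|z-z'\|\ge r\Big(\frac1{4\alpha}-\frac14\Big)-\frac r4\ge\frac r{8\alpha}.$$

The bound now follows from Lemma 3.2. ■

### 5.3 Recovering a proper state

**Lemma 5.3** *If the state is proper and (10) holds, then the next state is proper.*

**Proof** Part 4 ends by Lemma 5.2. Let $x$ and $q$ be its final points.

*Conditions (6) and (7) when $s_i>\tau_i$.* Inequality $i$ holds at $q$. Otherwise $a_i^T(q-y)>s_i>\tau_i$, and a null step would have been taken. Since $y^+=(y+q)/2$,

$$s_i^+\ge s_i/2>0\ge\varepsilon-\Delta^+.$$

By (5), $H^+\succeq H/4$. Thus $\tau_i^+\le2\tau_i<4s_i^+\le\Lambda d_i^+$.

*Conditions (6) and (7) when $s_i\le\tau_i$.* By (10), $i\in\mathcal I$ and

$$s_i(x)=\gamma_i(x)+\varepsilon-(u_i-s_i)\ge\gamma_i(x)+\varepsilon-d_i/8.$$

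Let $g_i=s_i+\Delta-\varepsilon$. Then $g_i\ge0$ by (6), and $d_i\le g_i+2\Delta$. From $s_i^+=(1-\alpha)s_i+\alpha s_i(x)$ and $\Delta^+\ge(1-\alpha/2)\Delta$, we obtain

$$
\begin{aligned}
s_i^++\Delta^+-\varepsilon&\ge(1-\alpha)g_i+\frac\alpha2\Delta+\alpha\gamma_i(x)-\frac\alpha8d_i\\
&\ge\frac\alpha4(g_i+2\Delta)+\alpha\gamma_i(x)-\frac\alpha8d_i\\
&\ge\alpha\Big(\frac{d_i}8+\gamma_i(x)\Big).
\end{aligned} \tag{11}
$$

The last expression is positive, which proves (6).

By (9) and (10), $|u_i|+\Delta\le9d_i/8$. Together with (11), this gives

$$h_i\le9\Big(\frac{d_i}8+\gamma_i(x)\Big)\le\frac{9d_i^+}\alpha.$$

Now $H^+\succeq\kappa\,a_ia_i^T$ implies $\tau_i^+\le\kappa^{-1/2}$. Therefore (5) yields

$$\tau_i^+\le\frac{\sqrt{512}\,P^{3/2}}\theta\,h_i\le\frac{9\sqrt{512}\,P^{3/2}}{\alpha\theta}\,d_i^+\le\Lambda d_i^+.$$

*Condition (8).* Let $i\in\mathcal I$ and $w\in\mathcal F$. Lemma 3.1 and the inequality $\gamma_i(x)\ge\theta\gamma_i(w^c)$ give

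$$0\le\gamma_i(w)\le P\gamma_i(w^c)\le\frac P\theta\gamma_i(x).$$

It follows that

$$|a_i^T(w-y)|\le|u_i|+\varepsilon+\gamma_i(w)\le\frac P\theta h_i.$$

We have $y^*-y^+=(y^*-y)-\alpha(x-y)$, where $y^*$ and $x$ lie in $\mathcal F\subset\mathcal E$. Hence $|a_i^T(y^*-y^+)|\le2Ph_i/\theta$ and $\|y^*-y^+\|_G\le5/32$. By (5),

$$\|y^*-y^+\|_{G^+}^2\le\frac14\Big(\frac5{32}\Big)^2+\frac{\theta^2}{512P^3}\cdot P\cdot\frac{4P^2}{\theta^2}=\frac{57}{4096}<\frac1{64}.$$

■

### 5.4 The number of oracle calls

**Theorem 5.4** *Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$, the method returns a point of $C$ after*

$$O\Big(\big(L+\nu^{1/3}L^{2/3}\big)\,\log(n\bar p)\,\log\frac{n\bar pL}\delta\Big)$$

*calls to the oracle. It uses central cuts only. If $\rho\ge\sqrt n$, the first factor is at most $2L$.*

**Proof** By Lemmas 5.1 and 5.3, with probability at least $1-\delta$, all states up to the final one are proper. Since $n(1-\alpha/2)^K\le n\exp(-L)=\varepsilon$, the final value of $\Delta$ is $\varepsilon$. Condition (6) then says that $y\in C$.

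Apart from null steps, a basic step makes at most

$$N(J+1)+(1+\log_2\bar p)(6J+1)+2$$

calls. Since $\rho\ge1$, both $1/\alpha$ and $1/\theta$ are bounded by polynomials in $n$. Hence $J=O(\log(n\bar p))$ and $N=O(\log(n\bar pL/\delta))$. The number of basic steps is

$$K\le1+8L+2\nu^{1/3}L^{2/3}.$$

Each null step costs one call. By Lemma 5.2, (2) and $\nu\alpha^2\le\nu^{1/3}L^{2/3}$, there are at most $1+32\nu^{1/3}L^{2/3}\log(800n)$ of them. ■

## 6 Deep cuts and sampled cuts

With deep cuts, the additive term $L$ disappears.

**Theorem 6.1** *Suppose that Assumptions 2.1 and 2.2 hold and that the cuts are deep. A point of $C$ can be found with probability at least $1-\delta$ in*

$$O\Big(\big(1+\min\{\nu,\nu^{1/3}L^{2/3}\}\big)\log^2\frac{n\bar p}\delta\Big)$$

*calls.*

**Proof** If $L\le\nu$, then $L\le\nu^{1/3}L^{2/3}\le\nu\le n$, and Theorem 5.4 gives the result. It remains to prove the bound with first factor $1+\nu$.

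Let $R=1+\lfloor n/(4r^2)\rfloor$, start from $z=e/2$, and perform at most $R$ rounds of the following kind. Draw $\lceil7\log(PR/\delta)\rceil$ points $z+r\xi$, and call the oracle at those in $\mathcal B$. Project $z$ on the part of the unit cube that satisfies the returned inequalities. Stop if the move has length at most $r$.

A standard normal variable exceeds $1$ with probability more than $0.158$. By (4), each draw therefore returns a given inequality with $s_i(z)\le r$ with probability more than $1/7$. Lemma 3.3, applied with $H=r^{-2}I$, shows that there are at most $P$ such inequalities. With probability at least $1-\delta$, all of them are returned in every round.

In that event a move of length at most $r$ ends in $C$, because the inequalities not returned had slack greater than $r$. By Lemma 3.2, fewer than $R$ moves are longer than $r$. Finally, $R=O(1+\nu\log n)$ by (2). ■

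We next consider an oracle that limits the size of its answers.

**Corollary 6.2** *Suppose that Assumption 2.1 holds, that $\rho\ge\sqrt n$, and that $m$ is known. Let $1\le p\le m$. Suppose that the oracle returns central cuts for $p$ violated inequalities, chosen uniformly at random and independently at each call, or for all of them if there are fewer than $p$. Then*

$$O\Big(\frac mp\,L\,\log^3\frac{nmL}\delta\Big)$$

*calls suffice to find a point of $C$ with probability at least $1-\delta$.*

**Proof** Let $T$ be the bound of Theorem 5.4 for $\bar p=m$ and failure probability $\delta/2$. Repeat each query $\lceil(m/p)\log(2mT/\delta)\rceil$ times. Each repetition returns a given violated inequality with probability at least $p/m$. Hence, with probability at least $1-\delta/2$, no violated inequality is missed at any query. ■

## 7 Lower bounds

Throughout this section $n$ is sufficiently large and $\varepsilon\le n^{-2}$. A method may perform arbitrary computations between calls. A randomized method must, on every instance, return a point of $C$ with probability at least $1/2$ within its budget of calls. All the instances below satisfy Assumption 2.1, and no point violates more than $n$ of their inequalities.

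### 7.1 Randomized methods

The first bound is a counting argument.

**Theorem 7.1** *With central cuts, every randomized method needs $\Omega(L)$ calls, for any $\rho$. If the oracle returns at most $p$ normals per call, it needs $\Omega(nL/(p\log n))$ calls. Both statements hold with $m=2n$.*

**Proof** Let $M=\lfloor1/(3\varepsilon)\rfloor$, so that $\log M=\Omega(L)$. The unit cube contains $M^n$ disjoint axis-parallel cubes of side $2\varepsilon$. Let $C$ be one of them, chosen uniformly. We may fix the random choices of the method so that it succeeds on at least half of these cubes.

If a call has at most $A$ possible answers, then $T$ calls lead to at most $A^T$ outputs. Thus $A^T\ge M^n/2$. Take $A=3^n$ for the first statement and $A=(2n+1)^p$ for the second. ■

The second bound uses a chain of random directions, as in [13]. Here each link multiplies the error of the preceding one by a factor slightly above one. This produces the dependence on $L$.

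**Theorem 7.2** *There is an absolute constant $c>0$ such that, for $1\le\rho<\infty$, every randomized method needs at least*

$$\Big\lfloor\frac{c\,\min\{\nu,\nu^{1/3}L^{2/3}\}}{\log n}\Big\rfloor$$

*calls to the oracle of Assumption 2.2, even with deep cuts.*

**Proof** Define

$$\nu'=\frac\nu{144\log(20n^2)},\qquad\eta=\min\Big\{\frac13,\Big(\frac L{12\nu'}\Big)^{1/3}\Big\},$$

$$m=\lfloor\nu'\eta^2\rfloor,\qquad d=\Big\lceil\frac{72\rho^2\log(20n^2)}{\eta^2}\Big\rceil.$$

Since $\nu'\eta^2=\min\{\nu'/9,\ (\nu')^{1/3}(L/12)^{2/3}\}$, it suffices to show that $m$ calls are needed. Assume $m\ge1$. The definitions give $md\le n$ and $3\eta m\le L/4$.

*The instance.* Choose $m$ disjoint blocks $y_{[1]},\dots,y_{[m]}$ of $d$ coordinates each. Let $\sigma_1,\dots,\sigma_m$ be independent and uniform in $\{-1,1\}^d$, and put

$$\varphi_k(y)=\frac4d\,\sigma_k^T\Big(y_{[k]}-\frac e2\Big).$$

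Before normalization, the inequalities are

$$
\begin{aligned}
1-\varphi_1(y)&\le12\varepsilon,\\
1-\varphi_k(y)&\le(1+3\eta)\big(1-\varphi_{k-1}(y)\big)+12\varepsilon,\qquad k=2,\dots,m.
\end{aligned} \tag{12}
$$

Let $y^*$ have blocks $e/2+\sigma_k/4$ and all other coordinates equal to $1/2$. Then $\varphi_k(y^*)=1$ for every $k$. Each inequality has slack $12\varepsilon$ at $y^*$ and a gradient of norm at most $12$. Thus Assumption 2.1 holds.

By induction on $k$, every $y\in C$ satisfies

$$1-\varphi_m(y)\le12\varepsilon m(1+3\eta)^m\le12\varepsilon n\exp(L/4)=12n^{5/4}\varepsilon^{3/4}\le12n^{-1/4}\le\frac12. \tag{13}$$

*The interaction.* Consider a method that makes $m-1$ calls, and fix its random choices. Run it against a truncated oracle, which at call $t$ examines only the first $t$ inequalities. Let $q^1,\dots,q^{m-1}$ be the queries and $q^m$ the output. We may assume that the output lies in the unit cube.

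The point $q^t$ depends only on $\sigma_1,\dots,\sigma_{t-1}$. Conditionally on these vectors, for $k\ge t$, the number $\varphi_k(q^t)$ is a sum of $d$ independent symmetric terms, each at most $6\rho/d$ in absolute value. Hoeffding's inequality gives

$$\Pr\big(|\varphi_k(q^t)|>\eta\big)\le2\exp\Big(-\frac{\eta^2d}{72\rho^2}\Big)\le\frac1{10n^2}.$$

With probability at least $9/10$, therefore, $|\varphi_k(q^t)|\le\eta$ for all $1\le t\le k\le m$.

Since $\eta\le1/3$, we have $1+\eta\le(1+3\eta)(1-\eta)$. In the above event, $q^t$ thus satisfies every inequality of (12) with index $k>t$. The truncated oracle and the true oracle then produce the same run. Moreover $\varphi_m(q^m)\le1/3$, so the output is not in $C$ by (13).

Averaging over the random choices of the method, we find an instance on which it fails with probability at least $9/10$. ■

If $\nu\le L$, then $\nu^{1/3}L^{2/3}\le L$. If $\nu>L$, the minimum in Theorem 7.2 equals $\nu^{1/3}L^{2/3}$. Theorems 7.1 and 7.2 together therefore match Theorem 5.4 up to logarithmic factors. In the same sense, Theorem 7.2 matches Theorem 6.1, and Theorem 7.1 matches Corollary 6.2 for $m=2n$.

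### 7.2 Deterministic methods

**Theorem 7.3** *Every deterministic method needs at least $\lfloor n/2\rfloor$ calls to the oracle of Assumption 2.2, even with deep cuts and $\rho=\infty$.*

**Proof** Move the origin to $e/2$. Let $m=\lfloor n/2\rfloor$, $\omega=1/(4\sqrt n)$ and $\beta=\omega/(2n)$. For orthonormal vectors $v_1,\dots,v_m$, consider the inequalities

$$v_1^Ty\ge\omega-\beta,\qquad(v_k-v_{k-1})^Ty\ge-\beta,\quad k=2,\dots,m.$$

The point $\omega\sum_kv_k$ has norm at most $1/4$. The ball of radius $\beta/2\ge\varepsilon$ around it is feasible and lies in the cube. Every feasible point satisfies $v_m^Ty\ge\omega-m\beta>0$.

Suppose that the method makes $m-1$ queries $q^1,\dots,q^{m-1}$ and outputs $q^m$. When $q^t$ is produced, choose a unit vector $v_t$ orthogonal to $q^1,\dots,q^t$ and to $v_1,\dots,v_{t-1}$. This is possible because $2t-1<n$.

The inequalities with $k>t$ hold at $q^t$, whatever vectors are later chosen by this rule. Hence the complete answer at $q^t$ is determined by $v_1,\dots,v_t$. At the end $v_m^Tq^m=0$, so the output is infeasible. ■

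## 8 Conclusion

For a polyhedron whose oracle reports every violated inequality, multiple central cuts do improve the worst case. With unrestricted queries, they reduce the number of calls from about $nL$ to about $L$. With queries in a box of margin $\rho\ge1$, the additional cost is about $(n/\rho^2)^{1/3}L^{2/3}$. Both estimates are optimal up to logarithmic factors in the range considered in Section 7.

The restoration problem of [10] is used twice. It finds a ray that crosses half of the violated inequalities, and it keeps the center of the inscribed ball inside the trust region. The method is nevertheless not ACCPM. Its queries are random, and they may violate known cuts.

We have not treated queries confined to the unit cube itself, or oracles that return one cut for each nonpolyhedral subproblem. For deterministic methods with central cuts, our results leave a gap between $n+L$ and $nL$. The arithmetic cost of inexact auxiliary solutions and the practical behavior of the method also remain to be studied.
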